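\documentclass{birkjour}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example}{Example}
\numberwithin{equation}{section}

\def\ZZ{\mathbb Z}
\def\RR{\mathbb R}
\def\OO{\mathcal O}
\def\mm{\mathfrak m}
\def\<#1>{\langle#1\rangle}
\DeclareMathOperator{\lm}{lm}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\St}{St}

\begin{document}

\title[Lower bounds for homogeneous elements in ideals]{Lower bounds for homogeneous elements in noncommutative polynomial ideals}
\author{Claude}
\date{Autonomous unpublished manuscript}

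\begin{abstract}
Hofstadler, Raab, and Regensburger gave a procedure that enumerates the homogeneous part of an ideal in the free algebra. We study how small an element such a procedure can return. In at least two variables, an ideal containing a nonzero polynomial with $s$ terms contains a homogeneous polynomial with $s!$ terms. We prove that this is optimal over every field and for every nonzero matrix grading: for a suitable generator with $s$ terms, every nonzero homogeneous element of the principal ideal has at least $s!$ terms and needs a weighted automaton with at least $2^s$ states. For a generator of total degree $d\geq5$ whose coefficients are algebraically independent, at least $(d-4)!$ terms are needed, and for the usual grading the least degree of a nonzero homogeneous element is $\binom{d+1}{2}$ up to an additive constant.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

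A statement about linear operators can often be proved by exhibiting a polynomial of a prescribed shape in the ideal $I\subseteq K\<X>$ that encodes its assumptions. Hofstadler, Raab, and Regensburger~\cite{HRR} developed several methods for this task. One of them passes to the \emph{homogeneous part} $\hom_A(I)$, which is generated by the elements of $I$ that are homogeneous for the grading given by a matrix $A$. For integer matrices, their Procedure~1 enumerates a Gr\"obner basis of $\hom_A(I)$, and they use it to prove the positivity of an operator. In this paper, we ask how small an element of $\hom_A(I)$ this method, or any other, can be guaranteed to find.

The procedure extends a commutative one, see~\cite{Mil16} and~\cite[Tutorial~50]{KR05}, but the two settings behave differently. A commutative principal ideal with an inhomogeneous generator has no nonzero homogeneous element at all. In the free algebra, such elements always exist. The terms of a polynomial in $I$ are linearly dependent modulo $I$, so alternating sums of their products lie in $I$. This use of standard and Capelli polynomials is classical, see for example~\cite{BK11}, and it readily gives the following upper bounds. Throughout, $K$ is any field, $X$ is a finite set of $n\geq2$ variables, and $|g|$ denotes the \emph{length}, or total degree, of a polynomial $g$.

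\begin{theorem}\label{thm upper}
Let $I\subseteq K\<X>$ be an ideal and let $0\neq f\in I$.
\begin{enumerate}
\item If $f$ has $s$ terms, then $I$ contains a polynomial with exactly $s!$ terms that is homogeneous for every matrix grading.
\item If $|f|=d$, then $I$ contains a nonzero polynomial of length at most $\binom{d+1}{2}+2(d+1)\log_2(d+1)$ that is homogeneous w.r.t.\ length.
\end{enumerate}
\end{theorem}

Our main result is that the first bound cannot be improved at all, and that the second is asymptotically sharp. We also rule out a compact representation of the output by automata. Let $\rk(g)$ be the rank of the Hankel matrix of $g$. This is the least number of states of a weighted automaton for $g$, and it is a lower bound for the size of any algebraic branching program computing $g$.

\begin{theorem}\label{thm main}
Let $A$ be a nonzero degree matrix and let $x,y\in X$ be different variables with $\deg_A(y)\neq0$. For $s\geq1$, let
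\[
 f_s=\sum_{i=1}^s x^2y^ixy .
\]
Then, every nonzero $g\in\hom_A((f_s))$ satisfies
\[
 |\supp(g)|\geq s!,\qquad |g|\geq\frac{s(s+9)}2,\qquad \rk(g)\geq2^s .
\]
A single element of $\hom_A((f_s))$ attains the first two bounds exactly and the third up to a factor $O(s^2)$.
\end{theorem}

For instance, $f_{20}$ has $20$ terms and length $24$, and it is a Gr\"obner basis of the ideal it generates. Nevertheless, each nonzero element of the homogeneous part has more than $2\cdot10^{18}$ terms. No choice of monomial ordering or of algorithm avoids this, and it applies to the very first polynomial that is enumerated. Moreover, this behaviour is the generic one.

\begin{theorem}\label{thm generic}
Let $d\geq5$ and let $f=\sum_{|u|\leq d}c_uu\in K\<X>$, where the coefficients $c_u$ are algebraically independent over the prime field of $K$. Let $A$ be a nonzero degree matrix. Then, every nonzero $g\in\hom_A((f))$ satisfies
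\[
 |\supp(g)|\geq(d-4)!,\qquad |g|\geq\binom{d+1}{2}-10,\qquad \rk(g)\geq2^{d-4}.
\]
For the grading by length, $(f)$ contains a nonzero homogeneous element of length $\binom{d+1}{2}+1$.
\end{theorem}

To prove the lower bounds, we turn a homogeneous element of the ideal into a multilinear form on a space of univariate polynomials. The form vanishes whenever its arguments have a common root. We then show that no such form has fewer terms or smaller rank than the determinant.

The closest earlier result that we know is due to Draisma, Kahle, and Wiersig~\cite{DKW}: a nonzero commutative polynomial vanishing on all matrices of rank $r$ has at least $(r+1)!$ terms. For the generator $x_1+\dots+x_n$ and the grading by multidegree, this implies the bound $n!$ on the number of terms. It does not cover Theorem~\ref{thm main}, since tuples of polynomials with a common root form a smaller variety than linearly dependent tuples. Our count of terms adapts their induction to this smaller variety, where the bound holds for multilinear polynomials but fails in general, see Remark~\ref{rem resultant}.

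The rank method goes back to Nisan~\cite{Nis91}, who obtained the bound $2^s$ for the noncommutative $s\times s$ determinant. Here, we need it for all nonzero elements of an ideal at once. Hardness results of this kind for commutative determinantal ideals were proved by Andrews and Forbes~\cite{AF22}. The existence of polynomials with few terms in commutative ideals is studied from an algorithmic point of view in~\cite{JKK17,BHK26}. We are not aware of earlier lower bounds for the homogeneous part of a noncommutative ideal.

After fixing notation, we prove Theorem~\ref{thm upper} in Section~\ref{sec upper}. Section~\ref{sec roots} contains the results on multilinear forms, from which Theorems~\ref{thm main} and~\ref{thm generic} are deduced in Sections~\ref{sec principal} and~\ref{sec generic}. We also show that the bounds do not extend to unrestricted straight-line programs.

\section{Preliminaries and notation}

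We write $\<X>$ for the set of monomials in $X=\{x_1,\dots,x_n\}$ and $(f)$ for the two-sided ideal generated by $f\in K\<X>$. The set of monomials with nonzero coefficient in $g$ is $\supp(g)$, and $|g|$ is the largest length of a monomial in this set. Leading monomials $\lm(g)$ refer to any fixed monomial ordering.

A \emph{degree matrix} $A\in\RR^{n\times k}$ assigns its $i$-th row to $x_i$ as the degree $\deg_A(x_i)$, and degrees are added under multiplication. A polynomial is \emph{homogeneous} if all its monomials have the same degree. The ideal $\hom_A(I)$ consists of those polynomials whose homogeneous components all lie in $I$.

The \emph{Hankel matrix} of $g$ has rows and columns indexed by $\<X>$, and its entry at $(u,v)$ is the coefficient of $uv$ in $g$. Its rank $\rk(g)$ is the dimension of the span of the left quotients $u^{-1}g$, where $u^{-1}$ is the linear map that removes the prefix $u$ from monomials starting with $u$ and sends all other monomials to zero. For the relation to weighted automata and branching programs, which is not used in the proofs, see~\cite{BR11,Nis91}.

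The \emph{standard polynomial} is
\[
 \St_s(z_1,\dots,z_s)=\sum_{\sigma\in S_s}\sgn(\sigma)\,z_{\sigma(1)}\cdots z_{\sigma(s)} .
\]
It is multilinear, and it vanishes if two arguments agree. A set of monomials is \emph{prefix-free} if none of them is a prefix of another. The $s!$ products of $s$ prefix-free monomials in all possible orders are pairwise different, as one sees at the first factor where two orders differ.

\begin{definition}
A finite set $W\subseteq\<X>\setminus\{1\}$ is \emph{overlap-free} if no element of $W$ divides another one, and no proper prefix $p\neq1$ of an element of $W$ is a suffix of an element of $W$, the same element included.
\end{definition}

Let $W=\{w_1,\dots,w_s\}$ be overlap-free. Then, different occurrences of elements of $W$ in a monomial are disjoint. Hence, every monomial can be written uniquely as
\begin{equation}\label{eq skeleton}
 a_0w_{i_1}a_1\cdots w_{i_m}a_m,
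\end{equation}
where $m\geq0$ and no $a_j\in\<X>$ is divisible by an element of $W$. Conversely, for any such $a_j$ and any indices $i_1,\dots,i_m$, the only occurrences of elements of $W$ in~\eqref{eq skeleton} are the $m$ displayed ones. We call $a=(a_0,\dots,a_m)$ the \emph{skeleton} of the monomial.

\begin{example}
The monomials $w_i=x^2y^ixy$ with $1\leq i\leq s$ form an overlap-free set. Indeed, they contain $x^2$ only at the beginning, they end in $y$, and they are prefix-free. Monomials of this shape are familiar from embeddings into algebras with two generators, see for example~\cite{BCM10}.
\end{example}

\section{Upper bounds}\label{sec upper}

The only difficulty in applying the standard polynomial to the terms of $f$ is that the result may be zero. A short padding prevents this.

\begin{proposition}\label{prop standard}
Let $I\subseteq K\<X>$ be an ideal and let $h_1+\dots+h_s\in I$, where the $h_i$ are nonzero and have pairwise disjoint supports. For $b\in\<X>$, let $g_b=\St_s(h_1b,\dots,h_sb)$.
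\begin{enumerate}
\item We have $g_b\in I$. If all $h_i$ are homogeneous, then so is $g_b$.
\item If the monomials $\lm(h_i)b$ are prefix-free, then $g_b\neq0$. If, in addition, each $h_i$ is a single term, then $g_b$ has exactly $s!$ terms.
\item There is $b$ with $|b|\leq2\log_2s$ such that the $\lm(h_i)b$ are prefix-free.
\end{enumerate}
\end{proposition}

\begin{proof}
Replacing the first argument of $\St_s$ by $(h_1+\dots+h_s)b$ does not change $g_b$, so $g_b\in I$. All $s!$ products in $g_b$ have the same factors, which gives homogeneity. In the prefix-free case, these products have pairwise different leading monomials, which gives the second claim.

For the third claim, we may assume $s\geq2$. The monomials $u_i=\lm(h_i)$ are pairwise different. If $u_ib$ is a prefix of $u_jb$ with $i\neq j$, then $u_j=u_iv$ with $v\neq1$, and $b$ is a prefix of $vb$. Thus, $b$ is a prefix of the infinite word $vvv\cdots$. So each pair $\{i,j\}$ excludes at most one $b$ of a given length $\ell$. For $\ell=\lfloor2\log_2s\rfloor$, there are $n^\ell>s^2/2>\binom s2$ candidates.
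\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm upper}]
For the first part, apply Proposition~\ref{prop standard} to the terms of $f$. For the second part, apply it to the nonzero homogeneous components of $f$ w.r.t.\ length. There are at most $d+1$ of them, and their lengths add up to at most $\binom{d+1}2$.
\end{proof}

We will also need an estimate for the rank of such a polynomial.

\begin{lemma}\label{lemma rank St}
For $w_1,\dots,w_s\in\<X>\setminus\{1\}$, we have
\[
 \rk(\St_s(w_1,\dots,w_s))\leq2^s\Bigl(1+\sum_{i=1}^s(|w_i|-1)\Bigr).
\]
\end{lemma}

\begin{proof}
For $S\subseteq\{1,\dots,s\}$, let $g_S$ be the standard polynomial in the $w_i$ with $i\in S$, where $g_\emptyset=1$. Then, $g_S=\sum_{i\in S}\pm w_ig_{S\setminus\{i\}}$ for $S\neq\emptyset$. Hence, the span of all $vg_S$, where $v$ is $1$ or a proper suffix of some $w_i$, is closed under left quotients. The stated number bounds its dimension.
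\end{proof}

\section{Common roots}\label{sec roots}

In this section, $L$ is a field and $U\subseteq L[t,t^{-1}]$ is a subspace of finite dimension $s\geq1$. Let $\tau_1,\tau_2,\dots$ be algebraically independent over $L$. We put
\[
 U[r]=\{p\in U\otimes_LL(\tau_1,\dots,\tau_r)\mid p(\tau_1)=\dots=p(\tau_r)=0\}.
\]
The space $U[1]$ consists of Laurent polynomials over $L(\tau_1)$, so the construction can be repeated with $\tau_2$, and $(U[1])[1]=U[2]$.

Multilinear forms on $U$ are extended to larger fields without change of notation. An $m$-linear form $\gamma$ on $U$ \emph{vanishes on $U[r]$} if $\gamma(p_1,\dots,p_m)=0$ for all $p_1,\dots,p_m\in U[r]$. As $\gamma$ is defined over $L$, it then also vanishes whenever any $r$ of the $\tau_j$ are common roots of its arguments. For $m=0$, a form is a constant, and it vanishes only if it is zero. We write $\gamma(p,\cdot)$ and $\gamma(\cdot,p)$ for the forms obtained by fixing the first and the last argument, respectively.

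\begin{lemma}\label{lemma independent}
If $p_1,\dots,p_r\in L[t,t^{-1}]$ are linearly independent, then the $r\times r$ matrix $(p_i(\tau_j))$ is invertible. In particular, for $r\leq s$, the evaluations at $\tau_1,\dots,\tau_r$ are linearly independent on $U$, and $\dim U[r]=s-r$.
\end{lemma}

\begin{proof}
Expand the determinant along the last column. By induction, this gives a nontrivial linear combination of the $p_i(\tau_r)$ over $L(\tau_1,\dots,\tau_{r-1})$. It is nonzero because $\tau_r$ is transcendental over this field.
\end{proof}

The next lemma says that fixing one argument costs at most one additional root.

\begin{lemma}\label{lemma contraction}
Let $1\leq r<s$ and $m\geq1$, and let $\gamma$ be an $m$-linear form on $U$ that vanishes on $U[r]$. Then, $\gamma(p,\cdot)$ and $\gamma(\cdot,p)$ vanish on $U[r+1]$ for all $p\in U$.
\end{lemma}

\begin{proof}
We work over $L(\tau_1,\dots,\tau_{r+1})$. By Lemma~\ref{lemma independent}, the extension of $U$ to this field contains $b_1,\dots,b_{r+1}$ with $b_j(\tau_i)=\delta_{ij}$. It is spanned by these elements together with $U[r+1]$. Each spanning element $b$ vanishes at $r$ of the points $\tau_1,\dots,\tau_{r+1}$. Hence, $\gamma(b,q_2,\dots,q_m)=0$ for all $q_2,\dots,q_m\in U[r+1]$. The claim for $\gamma(p,\cdot)$ follows by linearity, and the other one is symmetric.
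\end{proof}

For the next two propositions, $U$ is spanned by $t^{d_1},\dots,t^{d_s}$ with pairwise different integers $d_i$. The \emph{coefficients} of an $m$-linear form $\gamma$ are the values
\[
 \gamma_{(i_1,\dots,i_m)}=\gamma(t^{d_{i_1}},\dots,t^{d_{i_m}}).
\]
We first count the nonzero ones, following the scheme of~\cite[Theorem~3.1]{DKW}.

\begin{proposition}\label{prop terms}
Let $1\leq r\leq s$. A nonzero multilinear form $\gamma$ on $U$ that vanishes on $U[r]$ has at least $(s-r+1)!$ nonzero coefficients.
\end{proposition}

\begin{proof}
The case $r=s$ is trivial. We use downward induction on $r$ and, for fixed $r<s$, induction on the number $m$ of arguments. Necessarily, $m\geq1$. The coefficients of $\gamma$ are partitioned into those of the forms $\beta_i=\gamma(t^{d_i},\cdot)$. If some nonzero $\beta_i$ vanishes on $U[r]$, we are done by induction on $m$.

Otherwise, there is $q\in U[r]^{m-1}$ such that not all $\beta_i(q)$ are zero. The linear form $p\mapsto\gamma(p,q)$ is then nonzero and vanishes on $U[r]$. So it is a nontrivial linear combination of the evaluations at $\tau_1,\dots,\tau_r$, that is,
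\[
 \beta_i(q)=\lambda_1\tau_1^{d_i}+\dots+\lambda_r\tau_r^{d_i}\qquad(1\leq i\leq s)
\]
with $(\lambda_1,\dots,\lambda_r)\neq0$. By Lemma~\ref{lemma independent}, at most $r-1$ of these values are zero. Thus, at least $s-r+1$ of the forms $\beta_i$ are nonzero. Each of them vanishes on $U[r+1]$ by Lemma~\ref{lemma contraction}, and therefore has at least $(s-r)!$ nonzero coefficients.
\end{proof}

The bound on the length will come from a convexity argument.

\begin{proposition}\label{prop all}
Let $\gamma$ be a nonzero $m$-linear form on $U$ that vanishes on $U[1]$. Then, $\gamma_{\mathbf i}\neq0$ for some tuple $\mathbf i=(i_1,\dots,i_m)$ in which each of $1,\dots,s$ occurs.
\end{proposition}

\begin{proof}
Among the tuples with $\gamma_{\mathbf i}\neq0$, choose one that minimizes $\sum_ld_{i_l}^2$. Suppose that an index $c$ does not occur in it, and put $e_l=d_{i_l}-d_c\neq0$. For $S\subseteq\{1,\dots,m\}$, let $\mathbf i^S$ arise from $\mathbf i$ by replacing the entries at the positions in $S$ by $c$. The elements $p_l=t^{d_{i_l}}-\tau_1^{e_l}t^{d_c}$ lie in $U[1]$, so
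\[
 0=\gamma(p_1,\dots,p_m)=\sum_S(-1)^{|S|}\,\tau_1^{\sum_{l\in S}e_l}\,\gamma_{\mathbf i^S}.
\]
The term for $S=\emptyset$ has to cancel. Hence, there is $S\neq\emptyset$ with $\gamma_{\mathbf i^S}\neq0$ and $\sum_{l\in S}e_l=0$. But then
\[
 \sum_{l\in S}(d_{i_l}^2-d_c^2)=\sum_{l\in S}e_l^2+2d_c\sum_{l\in S}e_l>0,
\]
which contradicts the choice of $\mathbf i$.
\end{proof}

Finally, we turn to ranks. For $0\leq j\leq m$, let $\rk_j(\gamma)$ be the rank of an $m$-linear form $\gamma$ viewed as a bilinear form on $U^{\otimes j}\times U^{\otimes(m-j)}$. It does not change under field extensions. Here, we allow an arbitrary subspace $U$ again, since the induction passes from $U$ to $U[1]$.

\begin{proposition}\label{prop rank}
Let $U\subseteq L[t,t^{-1}]$ be any subspace of dimension $s\geq1$, and let $\gamma$ be a nonzero $m$-linear form on $U$ that vanishes on $U[1]$. Then,
\[
 \sum_{j=0}^m\rk_j(\gamma)\geq2^s.
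\]
\end{proposition}

\begin{proof}
We have $m\geq1$ and $\rk_0(\gamma)=\rk_m(\gamma)=1$, which settles $s=1$. We use induction on $s$, for all fields simultaneously, and for fixed $s\geq2$ induction on $m$.

For $p\in U$, we have $\rk_j(\gamma(\cdot,p))\leq\rk_j(\gamma)$ and $\rk_j(\gamma(p,\cdot))\leq\rk_{j+1}(\gamma)$. So we are done by induction on $m$ if one of these forms is nonzero and vanishes on $H=U[1]$. Assume that this never happens. Choose $p,q\in U$ with $\gamma(p,\cdot)\neq0$ and $\gamma(\cdot,q)\neq0$. Then, the restrictions
\[
 \alpha=\gamma(\cdot,q)|_H,\qquad\beta=\gamma(p,\cdot)|_H
\]
are nonzero $(m-1)$-linear forms on $H$. By Lemma~\ref{lemma contraction}, they vanish on $H[1]=U[2]$. Since $\dim H=s-1$, induction on $s$ gives
\begin{equation}\label{eq halves}
 \sum_{j=0}^{m-1}\rk_j(\alpha)\geq2^{s-1},\qquad\sum_{j=0}^{m-1}\rk_j(\beta)\geq2^{s-1}.
\end{equation}

For $0<j<m$, evaluate $\gamma$ on bases of the spaces labelling the rows and columns below. Since $\gamma$ vanishes on $H$, this yields a block matrix
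\[
 \begin{array}{c|cc}
 &H^{\otimes(m-j-1)}\otimes q&H^{\otimes(m-j)}\\\hline
 H^{\otimes j}&M&0\\
 p\otimes H^{\otimes(j-1)}&*&N
 \end{array}
\]
where $M$ has rank $\rk_j(\alpha)$ and $N$ has rank $\rk_{j-1}(\beta)$. Therefore,
\[
 \rk_j(\gamma)\geq\rk_j(\alpha)+\rk_{j-1}(\beta).
\]
Moreover, $\rk_0(\gamma)=\rk_0(\alpha)$ and $\rk_m(\gamma)=\rk_{m-1}(\beta)$. Summing over $j$ and using~\eqref{eq halves} finishes the proof.
\end{proof}

\begin{remark}\label{rem resultant}
The determinant, viewed as an $s$-linear form on $U$, vanishes on $U[1]$. It has $s!$ nonzero coefficients and $\rk_j=\binom sj$, so both bounds are attained. Multilinearity is essential in Proposition~\ref{prop terms}. The resultant of two polynomials of degree $s-1$ vanishes if they have a common root, and it is homogeneous of degree $s-1$ in the $s$ coefficients of each. Thus, it has at most $\binom{2s-2}{s-1}^2<16^s$ terms, which is less than $s!$ for large $s$.
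\end{remark}

\section{Principal ideals}\label{sec principal}

We now return to the free algebra and prove a more general version of Theorem~\ref{thm main}.

\begin{theorem}\label{thm overlap}
Let $A$ be a degree matrix and let $W=\{w_1,\dots,w_s\}$ be a nonempty overlap-free set of monomials with pairwise different degrees $\deg_A(w_i)$. Let $f=w_1+\dots+w_s$. Then, every nonzero $g\in\hom_A((f))$ satisfies
\[
 |\supp(g)|\geq s!,\qquad|g|\geq|w_1|+\dots+|w_s|,\qquad\rk(g)\geq2^s.
\]
The polynomial $\St_s(w_1,\dots,w_s)$ lies in $\hom_A((f))$ and attains the first two bounds.
\end{theorem}

For the proof, we connect $g$ to the forms of Section~\ref{sec roots}. The degrees of the $w_i$ generate a free abelian group of finite rank. So there is a homomorphism from this group to $\ZZ$ that maps them to pairwise different integers $d_1,\dots,d_s$. Let $U$ be the $K$-span of $t^{d_1},\dots,t^{d_s}$. For $g\in K\<X>$ and a skeleton $a=(a_0,\dots,a_m)$, let $\gamma^{g,a}$ be the $m$-linear form on $U$ whose coefficient at $(i_1,\dots,i_m)$ is the coefficient of the monomial~\eqref{eq skeleton} in $g$.

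\begin{lemma}\label{lemma transfer}
If $g\in\hom_A((f))$, then $\gamma^{g,a}$ vanishes on $U[1]$ for every skeleton $a$.
\end{lemma}

\begin{proof}
First, consider $g=ufv$ with $u,v\in\<X>$. The monomials $uw_iv$ all have the same skeleton, and their index tuples differ in just one position $l$. For this skeleton, $\gamma^{g,a}(p_1,\dots,p_m)$ is the product of $p_l(1)$ and of one coefficient of each other $p_j$. For all other skeletons, the form is zero. By linearity, for every $g\in(f)$, the form $\gamma^{g,a}$ vanishes on all tuples with $p_1(1)=\dots=p_m(1)=0$, over any extension of $K$.

Now, let $g\in\hom_A((f))$. By linearity, we may assume that $g$ is a homogeneous element of $(f)$. Then, the sum $e=d_{i_1}+\dots+d_{i_m}$ is the same for all nonzero coefficients of $\gamma^{g,a}$. Consequently,
\[
 \gamma^{g,a}\bigl(p_1(\tau_1t),\dots,p_m(\tau_1t)\bigr)=\tau_1^e\,\gamma^{g,a}(p_1,\dots,p_m).
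\]
If all $p_l$ lie in $U[1]$, then the arguments on the left vanish at $t=1$. So both sides are zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm overlap}]
Choose a monomial in $\supp(g)$ whose skeleton $a=(a_0,\dots,a_m)$ has the largest possible $m$. The form $\gamma=\gamma^{g,a}$ is nonzero, and it vanishes on $U[1]$ by Lemma~\ref{lemma transfer}. Proposition~\ref{prop terms} with $r=1$ shows that $g$ has at least $s!$ terms. By Proposition~\ref{prop all}, some monomial of $g$ contains disjoint occurrences of all $w_i$. This gives the bound on $|g|$.

For the rank, we select $m+1$ groups of rows and columns of the Hankel matrix of $g$. For $0\leq j\leq m$, the $j$-th groups consist of the
\[
 \text{rows }\ a_0w_{i_1}\cdots a_{j-1}w_{i_j}\qquad\text{and columns }\ a_jw_{i_{j+1}}\cdots w_{i_m}a_m
\]
for all choices of indices, where the only row for $j=0$ is $1$. The product of a row from group $j$ and a column from group $j'<j$ contains at least $j+m-j'>m$ occurrences of elements of $W$. By the choice of $m$, it does not appear in $g$. Hence, the selected matrix is block triangular. Its $j$-th diagonal block has rank $\rk_j(\gamma)$, so Proposition~\ref{prop rank} yields $\rk(g)\geq2^s$.

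The last assertion follows from Proposition~\ref{prop standard} with $b=1$, because $W$ is prefix-free.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm main}]
The monomials $w_i=x^2y^ixy$ are overlap-free, and their degrees $3\deg_A(x)+(i+1)\deg_A(y)$ are pairwise different. Their lengths $i+4$ add up to $s(s+9)/2$. The claims now follow from Theorem~\ref{thm overlap} and Lemma~\ref{lemma rank St}.
\end{proof}

\begin{example}
Let $f=x_1+\dots+x_n$ and suppose that the variables have pairwise different degrees. By Theorem~\ref{thm overlap} and Lemma~\ref{lemma rank St}, the polynomial $\St_n(x_1,\dots,x_n)$ minimizes all three quantities among the nonzero elements of $\hom_A((f))$. The minima are exactly $n!$, $n$, and $2^n$.
\end{example}

\begin{example}
Finer gradings lead to larger bounds in terms of $d=|f|$. Let $A$ be the identity matrix, $n\geq3$, and $d\geq2$. The monomials
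\[
 x_1x_2^{e_2}\cdots x_{n-1}^{e_{n-1}}x_n\qquad\text{with }e_2+\dots+e_{n-1}\leq d-2
\]
are overlap-free and have pairwise different degrees. If $f$ is their sum, every nonzero element of $\hom_A((f))$ has at least $\binom{d+n-4}{n-2}!$ terms and, for fixed $n$, length $\Omega(d^{n-1})$. In particular, the second part of Theorem~\ref{thm upper} does not hold for arbitrary gradings.
\end{example}

In their example, the authors of~\cite{HRR} observe that the Gr\"obner basis of the homogeneous part appears to be infinite. For the ideals of Theorem~\ref{thm main}, this can be proved.

\begin{corollary}
In the setting of Theorem~\ref{thm main}, the ideal $\hom_A((f_s))$ is not finitely generated if $s\geq2$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lemma transfer} and Proposition~\ref{prop all}, every skeleton that appears in an element of $\hom_A((f_s))$ has $m\geq s\geq2$. Suppose that this ideal is generated by elements of length at most $D$. Then, each monomial of each of its elements has a divisor of length at most $D$ that contains two occurrences of the $w_i$. This fails for $\St_s(w_1y^D,\dots,w_sy^D)$, which is a nonzero element of the ideal by Proposition~\ref{prop standard}.
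\end{proof}

\begin{remark}\label{rem slp}
There is no exponential lower bound for straight-line programs in the setting of Theorem~\ref{thm overlap}. Suppose that $h_1,\dots,h_r$ are homogeneous, freely generate a subalgebra, and have their sum in $(f)$. The commutators $h_rh_i-h_ih_r$ with $i<r$ are again homogeneous and have their sum in $(f)$. They also freely generate a subalgebra. Indeed, as polynomials in the $h_i$, they have the prefix-free leading monomials $h_rh_i$ for a degree lexicographic ordering with $h_r$ largest. Starting from $w_1,\dots,w_s$ and repeating this step, we reach a nonzero homogeneous element of $(f)$ after $3\binom s2$ ring operations. Its length is at least $2^{s-1}$.
\end{remark}

\section{Generic generators}\label{sec generic}

In this section, we deduce Theorem~\ref{thm generic} by specializing a generic polynomial of length $d$ to $f_{d-4}$. This requires some care, because a limit of elements of principal ideals need not lie in the ideal generated by the limit of the generators. The absence of overlaps takes care of this.

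Let $\OO$ be a valuation ring of $K$ with maximal ideal $\mm$. For $g\in\OO\<X>$, we write $\overline g$ for its reduction modulo $\mm$. We keep the notation $w_i=x^2y^ixy$ and put $s=d-4\geq1$.

\begin{lemma}\label{lemma reduction}
Let $f\in\OO\<X>$ satisfy $|f|\leq d$ and $\overline f=w_1+\dots+w_s$. If $g\in\OO\<X>$ lies in the ideal $(f)$ of $K\<X>$, then $\overline g\in(\overline f)$.
\end{lemma}

\begin{proof}
Call a pair $(u,v)$ of monomials \emph{normal} if $w_s$ does not divide $u$. Fix $N$, and let $P$ be the $\OO$-module generated by all $ufv$ with $|u|+|v|\leq N$. We claim that the generators coming from normal pairs suffice.

If $u=u'w_su''$, we expand $u'fu''fv$ once along each copy of $f$. Since $|f|\leq d=|w_s|$, both expansions only involve generators of $P$. Comparing them gives
\[
 ufv\equiv\sum_{i=1}^su'f(u''w_iv)-\sum_{i=1}^{s-1}(u'w_iu'')fv\pmod{\mm P}.
\]
On the right, the monomial in front of $f$ is always shorter than $u$. By induction on $|u|$, the normal pairs generate $P$ modulo $\mm P$. The claim follows from Nakayama's lemma.

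The unique longest monomial of $u\overline fv$ is $uw_sv$. For a normal pair, this monomial determines $(u,v)$, as $u$ is the part preceding the first occurrence of $w_s$. So the polynomials $u\overline fv$ for normal pairs are linearly independent over $\OO/\mm$.

Now, let $g\neq0$. By the claim, $g=\sum_j\lambda_ju_jfv_j$ with different normal pairs $(u_j,v_j)$ and nonzero $\lambda_j\in K$. Choose $\lambda$ among the $\lambda_j$ such that all $\lambda_j/\lambda$ lie in $\OO$. By linear independence, $\lambda^{-1}g$ has nonzero reduction. Since $g\in\OO\<X>$, this excludes $\lambda^{-1}\in\mm$. Hence, all $\lambda_j$ lie in $\OO$, and $\overline g\in(\overline f)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm generic}]
Choose different variables $x,y$ with $\deg_A(y)\neq0$. The $c_u$ generate a polynomial ring $R$ over the prime field. Let $\mathfrak p\subseteq R$ be the kernel of the map that sends $c_u$ to the coefficient of $u$ in $f_s$. Every prime ideal of a subring of $K$ is the contraction of the maximal ideal of some valuation ring of $K$ containing that subring~\cite[Theorem~10.2]{Mat86}. So we can choose $\OO\supseteq R$ with $\mm\cap R=\mathfrak p$, and then $\overline f=f_s$.

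Let $0\neq g\in\hom_A((f))$. After dividing by a suitable coefficient, we have $g\in\OO\<X>$ and $\overline g\neq0$. Lemma~\ref{lemma reduction}, applied to each homogeneous component of $g$, shows that $\overline g\in\hom_A((f_s))$ over the field $\OO/\mm$. Reduction does not enlarge the support or the rank of the Hankel matrix. Thus, the lower bounds follow from Theorem~\ref{thm main}, since $s(s+9)/2=\binom{d+1}2-10$.

For the last assertion, write $f=h_0+\dots+h_d$, where $h_j$ is the component of length $j$. With $\sigma$ running over the permutations of $\{0,\dots,d\}$, let
\[
 g=\sum_\sigma\sgn(\sigma)\,h_{\sigma(0)}\cdots h_{\sigma(d-1)}\,x\,h_{\sigma(d)}.
\]
This expression is multilinear and alternating in the $h_j$, so $g\in(f)$. All its monomials have length $\binom{d+1}2+1$. To see that $g\neq0$, specialize the $c_u$ such that $h_0=1$ and $h_j=x^{j-1}y$ for $j\geq1$. The terms ending in $x$ then add up to $\pm\St_d(y,xy,\dots,x^{d-1}y)\,x$, which is nonzero because the arguments are prefix-free.
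\end{proof}

The polynomial $\St_s(w_1,\dots,w_s)$ has small length, while the polynomial of Remark~\ref{rem slp} has a short straight-line program. We do not know whether $\hom_A((f_s))$ contains a nonzero element for which both the length and the size of a straight-line program are polynomial in $s$.

\end{document}
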